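# A Sharp Threshold for Barren Plateau Theory Beyond the Dynamical Lie Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep parametrized circuits are believed to escape barren plateaus only by placing their signal in polynomially large group modules, where a classical computer can follow it. Exact variance formulas do not settle this, because they leave open how much signal a large module can hold. We show that the answer depends on one ratio: the level $k$ at which the dynamical Lie algebra acts, divided by its dual Coxeter number $h$. For every semisimple algebra, representation, state and measurement, the loss variance is at most $4k/h$ times the mean square of a measurement outcome. Modules of degree $m$ or more hold at most $(Cm^2k/h)^{cm}$ in the same units, and a converse of similar form holds in every representation of large level. Hence, for simple algebras, the variance is confined to polynomial modules for all states and measurements if and only if $k\le h^{1-\Omega(1)}$. Below this threshold every bounded loss has a polynomial-size classical surrogate that is accurate outside a stretched-exponentially small fraction of the landscape. We also obtain a Lévy lemma for arbitrary representations, and show that the largest possible variance is governed by the smallest simple ideal.

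---

*Introduction.* A variational quantum algorithm is useful only if its loss can be trained and cannot be computed classically. The two demands seem to conflict, which prompts a question: *When does the absence of Barren Plateaus (BPs) force classical simulability?*

BPs were discovered in Ref. [1]. Larocca et al. [2] conjectured that they are controlled by the dimension of the Dynamical Lie Algebra (DLA). This was proved for states or observables inside the algebra [3,4]. Diaz et al. [5] removed that restriction for matchgate circuits, and found that the modules of operator space take over the role of the DLA. They asked for a general theory, and whether the structure that permits training also permits simulation. Case studies suggest that provably BP-free models live in polynomial subspaces [6], although tailored exceptions exist [6,7].

Module-by-module variance formulas are now available for linear optics [8,9] and for all compact groups [10,11]. They divide a product of purities by a module dimension. Numerator and denominator can both be exponentially large, so the formulas do not say whether a large module can carry signal. Answers are known in special cases. One is that of locally scrambling circuits [12]. Another is a single matchgate circuit, where Ref. [5] can be combined with bounds on sums of squared Majorana correlators [13,14].

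In this work we treat all representations, with no assumption on the state or the measurement. We identify the quantity that controls the variance, and locate the point at which the polynomial-module picture stops being true. The picture survives while the level grows almost linearly with the rank, and it fails in every representation beyond that point.

*Background.* Let $U=\prod_l e^{-i\theta_lH_l}$ act on a finite-dimensional space $\mathcal H$, with DLA $\mathfrak g$ and group $G=e^{\mathfrak g}$. We study the loss

$$\ell_O(U)=\mathrm{Tr}[U\rho U^\dagger O].$$

We take the circuit deep enough that $U$ is Haar distributed on $G$. A 2-design suffices for the statements about second moments. We assume that $\mathfrak g$ is semisimple. If it has a center, our results apply at each fixed value of the central parameters.

Observables are normalized by their shot noise,

$$\|O\|_\rho^2=\tfrac12\mathrm{Tr}[\bar\rho\,(O^\dagger O+OO^\dagger)],\qquad \bar\rho=\mathbb E[U\rho U^\dagger].$$

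For Hermitian $O$ this is the mean square of one measurement outcome. It never exceeds $\|O\|_\infty^2$, and it equals $\|O\|_2^2/\dim\mathcal H$ when $\mathcal H$ is irreducible.

On a simple Lie algebra we scale the invariant inner product so that long roots have squared length 2, and we write $\alpha_0$ for the highest root. Two integers will matter:

- The **level** $k$ is the largest value of $\langle\lambda,\alpha_0\rangle$ over the weights $\lambda$ of $\mathcal H$. It is the top frequency of an elementary two-mode rotation.
- The **dual Coxeter number** $h$ is $N$ for $\mathfrak{su}(N)$, $N-2$ for $\mathfrak{so}(N)$, $r+1$ for $\mathfrak{sp}(r)$, and at most 30 for the exceptional algebras. In all cases $\dim\mathfrak g<2h^2$.

Matchgates have $k=1$, while $k$ photons in an interferometer have level $k$. For semisimple $\mathfrak g$ we set $\eta=\max_i k_i/h_i$, where $i$ runs over the simple ideals.

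Operator space splits into isotypic modules, $\mathcal B=\bigoplus_\mu\mathcal B_\mu$. Each $\mathcal B_\mu$ consists of copies of an irreducible representation $V_\mu$ of dimension $d_\mu$. Writing $\mu=\sum_j\mu_j\omega_j$ in fundamental weights, we define

$$\deg\mu=\sum_j\mu_j|\omega_j|^2 .$$

For matchgates on $n$ qubits, products of $\kappa\le n-2$ Majorana operators have degree $\kappa$. The degree thus extends the generalized globality of Ref. [5]. Below, $c$ and $C$ are positive universal constants that may change between statements.

*Results.* Two lemmas underlie our bounds. All proofs are in the Supplemental Information (SI).

**Lemma 1.** *Let $\mathfrak k\subseteq\mathfrak g$ be simple, with dual Coxeter number $h$ and level at most $k$. Let $\{T_a\}$ be an orthonormal basis of $i\mathfrak k$. The operator-valued matrix $B_{ab}=k\delta_{ab}+[T_a,T_b]$ satisfies $0\le B\le 2(h+k)$. Moreover, for any $O$, the operators $O_a=i[T_a,O]$ obey*

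$$\sum_b\,(B_{ab}O_b+O_bB_{ba})=(h+2k)\,O_a. \tag{1}$$

The inequality $B\ge0$ is the first unitarity condition for affine Lie algebras [15], and Eq. (1) is an identity of Bochner type. Their use here comes from a mismatch. Equation (1) says that $B$ has size $h$ on a gradient, whereas its expectation value in any state, along any real direction, is only $k$. The next lemma makes several such gains multiply, even for entangled inputs.

**Lemma 2.** *Let $\mathfrak k_1,\dots,\mathfrak k_s\subseteq\mathfrak g$ be commuting simple subalgebras. Suppose that each has level at most $\zeta$ times its dual Coxeter number, with $2s\zeta\le1$. If the twirl of $O$ over each $e^{\mathfrak k_i}$ vanishes, then*

$$\mathbb E|\ell_O|^2\le 2\cdot16^s\,(2s\zeta)^{s/4}\,\|O\|_\rho^2 .$$

Our first theorem bounds the entire variance.

**Theorem 1.** *For every state $\rho$ and Hermitian $O$,*

$$\mathrm{Var}[\ell_O]\le\frac{4\eta}{1+2\eta}\,\|O\|_\rho^2 . \tag{2}$$

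*If $\mathfrak g$ is simple and $\|O\|_\infty\le1$, then also*

$$\Pr\big[\,|\ell_O-\mathbb E\ell_O|\ge\epsilon\,\big]\le2\exp\!\Big(-\frac{c\,\epsilon^2h}{k\log h}\Big). \tag{3}$$

Neither $\dim\mathcal H$ nor any multiplicity appears in these bounds. Equation (3) is a Lévy lemma that needs no bound on the Lipschitz constant of the loss. Equation (2) yields a version of the conjecture of Ref. [2] that covers all states and measurements.

**Corollary 1.** *On $n$ qubits, let $\mathfrak g_*$ be the smallest simple ideal of $\mathfrak g$. Then*

$$\frac1{\dim\mathfrak g_*}\le\sup_{\rho,\ \|O\|_\infty\le1}\mathrm{Var}[\ell_O]\le\frac{6n}{\sqrt{\dim\mathfrak g_*}} .$$

Thus all bounded losses have a BP exactly when all simple ideals are exponentially large. We next ask where in operator space the variance can sit.

**Theorem 2.** *Let $m\ge1$ be an integer, and let $O^{\ge m}$ be the projection of $O$ onto the modules of degree at least $m$. For every $\rho$ and $O$,*

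$$\mathbb E|\ell_{O^{\ge m}}|^2\le(Cm^2\eta)^{cm}\,\|O\|_\rho^2 .$$

Each unit of degree costs a power of $k/h$. This cost cannot be raised much, whatever the representation.

**Theorem 3.** *Let $\mathfrak g$ be simple, acting at level $k$, and let $m\ge1$ be an integer with $h\ge Cm^3$ and $k\ge Cm\log h$. There are a pure state $\rho$ and a Hermitian $O$ with $\|O\|_\rho=1$ such that $O$ is supported on modules with $d_\mu\ge(h/2m)^m$, and*

$$\mathrm{Var}[\ell_O]\ge\Big(\frac c{m^2}\min\Big\{1,\frac k{m\,h\log h}\Big\}\Big)^m .$$

Together, the last two theorems give our main result.

**Corollary 2.** *Consider a sequence of circuits with simple DLAs and $h\to\infty$.*

*(i) Suppose that $k\le h^{1-\delta}$ for a fixed $\delta>0$. For every $a\ge1$ and all large $h$, the modules of dimension above $h^{Ca/\delta}$ contribute at most $h^{-a}\|O\|_\rho^2$ to the variance, for all $\rho$ and $O$.*

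*(ii) Suppose that $k\ge h^{1-o(1)}$. There are states and observables with $\|O\|_\rho=1$ whose variance is at least $h^{-o(1)}$ and lies entirely in modules of dimension $h^{\omega(1)}$.*

Every sequence either falls under (i) eventually or has a subsequence under (ii). The condition $k\le h^{1-\Omega(1)}$ is therefore necessary and sufficient for the polynomial-module picture.

Below the threshold, the confinement can be turned into an algorithm. Let $R$ be the matrix of $U$ in the defining representation. It has size at most $2h$ and is obtained by multiplying the matrices of the gates.

**Corollary 3.** *Fix $\delta>0$ and $a\ge1$. Let $\mathfrak g$ be simple with $k\le h^{1-\delta}$ and $h$ large, and let $\|O\|_\infty\le1$. Given $h^{O(a/\delta)}$ single shots at Haar-random parameters, a classical algorithm outputs a function $\hat\ell$ that is computable from $R$ in polynomial time. With probability at least $1-1/h$ over the shots,*

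$$\Pr_U\big[\,|\ell_O(U)-\hat\ell(U)|>h^{-a}\big]\le\exp(-h^{c\delta}).$$

The algorithm needs no description of $\rho$ or $O$, and either may come from an arbitrary quantum computation. Lie-algebraic simulation [16], by comparison, starts from an observable known to lie in a small invariant subspace. If $h$ is superpolynomial in the number of qubits, Corollary 1 shows that a constant is already a good surrogate.

*Illustrative examples.* For matchgates on $n\ge3$ qubits we have $k=1$ and $h=2n-2$. Equation (2) gives $\mathrm{Var}[\ell_O]\le(2/n)\|O\|_\rho^2$, close to the exact value $1/(2n-1)$ for a Gaussian input and $O=Z_1$ [5]. Equation (3) gives tails $2\exp(-c\epsilon^2n/\log n)$ for all inputs and bounded measurements. The usual Lévy lemma says nothing here, because a GHZ input with $O=X^{\otimes n}$ has Lipschitz constant at least $\sqrt n$. Corollary 3 answers the simulability question of Ref. [5] affirmatively on almost all of the landscape.

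Next, take $k$ photons in $N$ modes, so that $h=N$. With all photons in one mode and $O$ a traceless one-body observable, $\mathrm{Var}[\ell_O]/\|O\|_\rho^2=k/(k+N)$. Equation (2) is therefore tight within a factor of 4. The threshold of Corollary 2 lies at $k=N^{1-\Omega(1)}$ photons.

Finally, run $k$ copies of a $q$-qubit matchgate circuit with shared parameters. The DLA is $\mathfrak{so}(2q)$ for every $k$, and only the level changes. For $k\le q^{1-\delta}$, Corollary 3 covers every entangled input and every bounded joint measurement. For $k\ge q^{1+\delta}$, we give in the SI a product input and a bounded observable with constant variance, all of it in superpolynomially large modules. Under a standard hardness assumption, a variant has no classical surrogate. The DLA alone thus cannot decide simulability.

*Discussion and Outlook.* The ratio $k/h$ plays, for arbitrary states and measurements, the role that $1/\dim\mathfrak g$ plays inside the algebra. It bounds the variance, sets the cost of each unit of globality, and marks the end of the polynomial-module picture.

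Our results have limits. They concern Haar-random parameters, and an optimizer may reach the exceptional set of Corollary 3. Theorem 2 stops improving at $m\approx\eta^{-1/2}$, and its constants are far from optimal. Theorem 3 normalizes by shot noise rather than operator norm. We do not know whether the logarithm in Eq. (3) is needed. Understanding when training reaches the exceptional set is the natural next step.

---

# Supplemental Information

## I. Preliminaries

We write $\rho_U=U\rho U^\dagger$, identify weights with Hermitian Cartan elements, and pass to the simply connected cover of $G$ when convenient. The following facts about a simple algebra are standard [17,18].

**(a)** Let $\mathsf w$ be half the sum of the positive roots, so that $\langle\mathsf w,\alpha_0\rangle=h-1$. The Casimir $\sum_aT_a^2$ acts on $V_\lambda$ as $\Delta_\lambda=|\lambda|^2+2\langle\lambda,\mathsf w\rangle$, which is $2h$ for the adjoint representation. For Cartan elements, $\sum_{\alpha>0}\langle X,\alpha\rangle^2=h|X|^2$. For dominant $\lambda$ and any root $\alpha$, we have $|\langle\lambda,\alpha\rangle|\le\langle\lambda,\alpha_0\rangle$.

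**(b)** Let $v_\lambda$ be a unit highest-weight vector. The map $v_{\lambda+\nu}\mapsto v_\lambda\otimes v_\nu$ extends to an isometric intertwiner $V_{\lambda+\nu}\to V_\lambda\otimes V_\nu$. The complexified group maps $v_\lambda$ to multiples of vectors in $Gv_\lambda$.

**(c)** The group has Ricci curvature $h/2$. Its heat semigroup $P_t$ therefore satisfies $\|\nabla P_tf\|_\infty^2\le e^{-ht}\|\nabla f\|_\infty^2$, and $\|P_tf\|_p\le\|f\|_2$ for $p-1\le e^{ht}$.

**(d)** A classical algebra of rank $r$ has $r+1\le h\le2r$ and $\dim\mathfrak g\le3r^2$. Its roots have squared length 1 or 2. Its fundamental weights satisfy $\langle\omega_j,\alpha_0\rangle\le2$ and $\frac12\le|\omega_j|^2\le r$. Explicitly, $|\omega_j|^2$ is $j(N-j)/N$ for $\mathfrak{su}(N)$ and $j/2$ for $\mathfrak{sp}(r)$. For $\mathfrak{so}(N)$ it is $j$, except for spinor weights, where it is $r/4$. We also have

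$$\langle\omega_i,\omega_j\rangle\ge\tfrac12\min\{|\omega_i|^2,|\omega_j|^2\}, \tag{S1}$$

where for $\mathfrak{su}(N)$ we require $i$ and $j$ to lie on the same side of $N/2$.

**Supplemental Definition 1 (Blocks).** The first $r-1$ simple roots of a classical algebra generate $\mathfrak{su}(r)$. For $1\le m\le r/2$, this contains $m$ commuting diagonal copies of $\mathfrak{su}(b)$, where $b=\lfloor r/m\rfloor\ge r/2m$. We call them blocks.

The coroots of a block are $2\alpha/|\alpha|^2$ for roots $\alpha$ of $\mathfrak g$. Each block therefore acts at level at most $2k$.

Both $\mathbb E|\ell_O|^2$ and $\|O\|_\rho^2$ are $G$-invariant Hermitian forms on $\mathcal B$. By Cauchy–Schwarz, the first is at most the second. For any invariant form $\mathsf q$, distinct modules $\mathcal B_\mu$ are orthogonal. So are the joint eigenspaces of the Casimir maps $\Delta O=\sum_a[T_a,[T_a,O]]$ of commuting subalgebras. Moreover,

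$$\Delta O=\kappa O\quad\Longrightarrow\quad\sum_a\mathsf q([T_a,O])=\kappa\,\mathsf q(O). \tag{S2}$$

**Supplemental Lemma 1.** *If $\lambda\neq0$ is dominant of level $k$, then $\Delta_\lambda\ge h-1$ and $d_\lambda\ge2^{\min\{k,h-1\}}$.*

*Proof.* A positive root $\alpha\ne\alpha_0$ has $\langle\alpha,\alpha_0\rangle\in\{0,1\}$. Since $\sum_{\alpha>0}\langle\alpha,\alpha_0\rangle=2h-2$, exactly $2h-4$ of them have value 1. These form $h-2$ pairs $\{\alpha,\alpha_0-\alpha\}$.

Summing over the pairs and $\alpha_0$ gives $\Delta_\lambda\ge\sum_{\alpha>0}\langle\lambda,\alpha\rangle\ge(h-1)k$. In Weyl's formula $d_\lambda=\prod_{\alpha>0}(1+\langle\lambda,\alpha\rangle/\langle\mathsf w,\alpha\rangle)$, each pair and $\alpha_0$ contribute at least $1+k/(h-1)$. Finally, $1+x\ge2^{\min\{x,1\}}$ for $x\ge0$. ∎

In particular, functions on $G$ obey the Poincaré inequality

$$\mathrm{Var}[f]\le\tfrac2h\,\mathbb E|\nabla f|^2. \tag{S3}$$

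**Supplemental Lemma 2.** *Let $\mathfrak g$ be classical and simple. Then*

$$2\langle\mu,\mathsf w\rangle\le2h\deg\mu,\qquad|\mu|^2\le2(\deg\mu)^2 .$$

*For an integer $m\le r/4$, the matrix coefficients of all $V_\mu$ with $\deg\mu<m$ span a space $\mathcal F_m$ of dimension at most $(3h)^{4m}$. In particular, each such $d_\mu$ is at most $(3h)^{2m}$.*

*Proof.* For $\alpha>0$, the number $\langle\omega_j,\alpha\rangle$ is a nonnegative multiple of $\frac12$. Hence $2\langle\omega_j,\mathsf w\rangle\le2\sum_{\alpha>0}\langle\omega_j,\alpha\rangle^2=2h|\omega_j|^2$. The second bound follows from $|\omega_j|\le\sqrt2|\omega_j|^2$.

If $\deg\mu<r/4$, no spinor weight occurs in $\mu$. Every other $V_{\omega_j}$ lies in a product of at most $2|\omega_j|^2$ copies of the defining representation or its dual. By (b), the functions in $\mathcal F_m$ are polynomials of degree at most $2m$ in the entries of $R$ and their conjugates. There are at most $8h^2$ such variables. ∎

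## II. Proof of Lemma 1

Let $\Omega=\sum_e\mathrm{ad}(T_e)\otimes T_e$ act on $\mathfrak k_{\mathbb C}\otimes\mathcal H$. Invariance of the inner product gives $\Omega_{ab}=[T_b,T_a]$, so $B=k-\Omega$.

An irreducible summand of $\mathfrak k_{\mathbb C}\otimes V_\lambda$ has highest weight $\lambda+\alpha$, where $\alpha$ is a root or zero. On it,

$$\Omega=\tfrac12(\Delta_{\lambda+\alpha}-\Delta_\lambda-2h)=\langle\lambda+\mathsf w,\alpha\rangle+\tfrac12|\alpha|^2-h .$$

By (a), $|\langle\lambda+\mathsf w,\alpha\rangle|\le k+h-1$. Thus $-k-2h\le\Omega\le k$, which is the first claim.

For Eq. (1), let $t_a=[T_a,\cdot\,]$. Centrality of the Casimir and its value on the adjoint representation give

$$\sum_b\big([t_a,t_b]t_b+t_b[t_a,t_b]\big)=0,\qquad\sum_b\big([t_a,t_b]t_b-t_b[t_a,t_b]\big)=2h\,t_a .$$

Adding these yields $\sum_b[[T_a,T_b],O_b]=hO_a$. The left side of Eq. (1) is this sum plus $2kO_a$. ∎

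## III. Proof of Lemma 2

The first step alternates between even and odd orders, as in the bounds of Yang and Bell on fermionic density matrices [19]. It draws its inequalities from partial transposition, as in Ref. [20].

Apply Lemma 1 to $\mathfrak k_i$ with $k_i=\zeta h_i$, and set $Y_i=B^{(i)}/(2h_i+2k_i)$. We let $Y_i$ act on $\mathcal H$ and on the $i$-th factor of the index space $\mathcal I=\bigotimes_i\mathbb C^{\dim\mathfrak k_i}$. The $Y_i$ commute and satisfy $0\le Y_i\le1$. Write $Y_I=\prod_{i\in I}Y_i$ and $\tau=2s\zeta$.

**Supplemental Lemma 3.** *Let $\xi\in\mathcal I$ and $\psi\in\mathcal H\otimes\mathcal H'$ be unit vectors, where $\mathcal H'$ is any ancilla. Then $y_I=\langle\xi\otimes\psi|Y_I|\xi\otimes\psi\rangle\le\tau^{\lceil|I|/2\rceil}$.*

*Proof.* Since $B_{ba}=2k\delta_{ab}-B_{ab}$, transposing the index space sends $Y_i$ to $\vartheta-Y_i$, where $\vartheta=\zeta/(1+\zeta)$. Hence

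$$\sum_{J\subseteq I}(-1)^{|J|}\vartheta^{|I|-|J|}y_J=\langle\bar\xi\otimes\psi|Y_I|\bar\xi\otimes\psi\rangle\ge0. \tag{S4}$$

We use induction on $j=|I|$, starting from $y_\emptyset=1$. For even $j$, removing one factor from $Y_I$ can only increase $y_I$, which gives the claim. For odd $j$, move the term $J=I$ of Eq. (S4) to the other side and discard the remaining odd terms. This gives

$$y_I\le\sum_{l\text{ odd}}\binom jl\vartheta^l\tau^{(j-l)/2}\le\tau^{j/2}\sinh(j\vartheta/\sqrt\tau)\le\tau^{(j+1)/2}.$$

The last step uses $j\vartheta\le\tau/2$, and $\sinh x\le2x$ for $0\le x\le\frac12$. ∎

We now prove Lemma 2. By orthogonality, we may assume that $O$ is a joint eigenvector of the Casimir maps of the $\mathfrak k_i$. The twirl condition makes all $s$ eigenvalues positive. Let $\mathbf O$ be the column of operators

$$O_{a_1\dots a_s}=[T^{(1)}_{a_1},[\dots,[T^{(s)}_{a_s},O]]].$$

We extend both forms to columns by summing over entries. By Eq. (S2), it suffices to prove the inequality for $\mathbf O$.

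For a column $\mathbf X$, let $\mathbf X^*$ be its entrywise adjoint. Define $L_i\mathbf X=Y_i\mathbf X$ and $L_i'\mathbf X=(Y_i\mathbf X^*)^*$. These maps are contractions in the Hilbert–Schmidt norm, and maps with different $i$ commute. Equation (1) says that $\mathbf O$ is an eigenvector of $L_i+L_i'$, with eigenvalue $(h_i+2k_i)/(2h_i+2k_i)\ge\frac12$. Therefore

$$\mathbf O=A\sum_{I\subseteq\{1,\dots,s\}}L_IL'_{I^c}\mathbf O,\qquad 0<A\le2^s. \tag{S5}$$

Take a term with $|I|\ge s/2$, and put $\mathbf X=L'_{I^c}\mathbf O$. For a unit vector $\xi\in\mathcal I$,

$$\big|\langle\xi,\ell_{L_I\mathbf X}(U)\rangle\big|=\big|\langle Y_I(\xi\otimes\rho_U^{1/2}),\mathbf X\rho_U^{1/2}\rangle\big|\le\tau^{s/8}\|\mathbf X\rho_U^{1/2}\|_2 .$$

Here we used $Y_I^2\le Y_I$ and Supplemental Lemma 3, viewing $\rho_U^{1/2}$ as a purification. We maximize over $\xi$, square, and average over $U$. Since $\bar\rho$ commutes with $\mathfrak g$, we have $\mathbf X\bar\rho^{1/2}=L'_{I^c}(\mathbf O\bar\rho^{1/2})$. Thus

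$$\mathbb E|\ell_{L_I\mathbf X}|^2\le\tau^{s/4}\|\mathbf O\bar\rho^{1/2}\|_2^2\le2\tau^{s/4}\|\mathbf O\|_\rho^2 .$$

If $|I|<s/2$, we apply the same argument to $(L_IL'_{I^c}\mathbf O)^*=L_{I^c}L'_I\mathbf O^*$, whose loss is the complex conjugate. The triangle inequality over the $2^s$ terms of Eq. (S5) completes the proof. ∎

## IV. Proof of the general variance bound (Theorem 1)

### A. Variance

Fix a simple ideal and a Hermitian $O$. The operators $O_a=i[T_a,O]$ are Hermitian, and $(\ell_{O_a})_a$ is the gradient of $\ell_O$ along the ideal. Put $W=\sum_{ab}O_aB_{ab}O_b$.

For a real unit vector $\xi$ we have $\sum_{ab}\xi_a\xi_bB_{ab}=k$. Equation (1) and Cauchy–Schwarz for the positive form $B$ give

$$(h+2k)\sum_a\xi_a\ell_{O_a}=2\,\mathrm{Re}\sum_{ab}\xi_a\mathrm{Tr}[\rho_UB_{ab}O_b]\le2\sqrt{k\,\mathrm{Tr}[\rho_UW]}.$$

Maximizing over $\xi$, we obtain the pointwise bound

$$|\nabla\ell_O(U)|^2\le\frac{4k}{(h+2k)^2}\,\mathrm{Tr}[\rho_UW]. \tag{S6}$$

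Using Eq. (1) once more,

$$\mathrm{Tr}[\bar\rho W]=(h+2k)\sum_a\|O_a\|_\rho^2-\sum_{ab}\mathrm{Tr}[O_bB_{ba}\bar\rho\,O_a].$$

The last sum is nonnegative, because $B$ and $1\otimes\bar\rho$ are commuting positive operators. Averaging Eq. (S6) thus gives

$$\sum_a\mathbb E\,\ell_{O_a}^2\le\frac{4k}{h+2k}\sum_a\|O_a\|_\rho^2 .$$

Now split $O$ into joint eigenvectors of the Casimir maps of the ideals. These components are Hermitian and mutually orthogonal. The invariant one produces the mean. For each of the others, choose an ideal with nonzero eigenvalue and apply Eq. (S2). Summing proves Eq. (2).

### B. Tails

We may assume $k\le h$, since Eq. (3) is otherwise trivial for small $c$. Let $\Gamma(O)=\sum_aO_a^2$. Equation (S6) and $B\le2(h+k)$ give

$$\|\nabla\ell_O\|_\infty^2\le8\eta\,\|\Gamma(O)\|_\infty. \tag{S7}$$

The map $\mathcal P_t=e^{-t\Delta}$ is an average of conjugations by elements of $G$, and $P_t\ell_O=\ell_{\mathcal P_tO}$. We use the usual reverse Poincaré argument [18,21]. Since $\Gamma$ is equivariant and operator convex, $\Gamma(\mathcal P_uX)\le\mathcal P_u\Gamma(X)$ for Hermitian $X$. Hence

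$$1\ge\mathcal P_t(O^2)-(\mathcal P_tO)^2=2\int_0^t\mathcal P_u\Gamma(\mathcal P_{t-u}O)\,du\ge2t\,\Gamma(\mathcal P_tO).$$

For small $t$ we need a cruder estimate. By (a), each highest weight of $\mathcal H$ has $|\lambda|^2\le k^2h\le h^3$. So $\|T_a\|_\infty^2\le h^3$, and $\|\Gamma(\mathcal P_tO)\|_\infty\le8h^5$.

Let $g_t=\|\nabla P_t\ell_O\|_\infty^2$. Equation (S7) gives $g_t\le8\eta\min\{8h^5,1/(2t)\}$. For $t\ge1/h$, fact (c) gives $g_t\le4\eta h\,e^{1-ht}$. Therefore $\int_0^\infty g_t\,dt\le C\eta\log h$.

For real $z$, integration by parts gives

$$\frac d{dt}\mathbb E\,e^{zP_t\ell_O}=-z^2\,\mathbb E\big[|\nabla P_t\ell_O|^2e^{zP_t\ell_O}\big]\ge-z^2g_t\,\mathbb E\,e^{zP_t\ell_O}.$$

Integrating over $t$, we find $\log\mathbb E\,e^{z(\ell_O-\mathbb E\ell_O)}\le Cz^2\eta\log h$. A Chernoff bound proves Eq. (3). ∎

### C. Corollary 1

If some ideal has $h_i\le n+1$, the stated upper bound exceeds 1 and is trivial. Otherwise, Supplemental Lemma 1 forces $k_i\le n$ for every ideal. Then Eq. (2) and $\dim\mathfrak g_*<2h_i^2$ give the upper bound.

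For the lower bound, take an irreducible summand of $\mathcal H$ whose highest weight has a component $\lambda\ne0$ along $\mathfrak g_*$. Let $\rho$ be its highest-weight state. Let $O$ be the Cartan element $\lambda/|\lambda|^2$ on that summand, and zero elsewhere. Then $\|O\|_\infty=1$, and $\ell_O=\langle\mathrm{Ad}_U\lambda,\lambda\rangle/|\lambda|^2$ has variance $1/\dim\mathfrak g_*$. ∎

## V. Proof of the module bound (Theorem 2)

We will show that a module of high degree is moved by many blocks at once, and then apply Lemma 2. The first step bounds overlaps of coherent states.

**Supplemental Lemma 4.** *Let $\omega$ be a fundamental weight of a classical simple algebra, and let $v=v_\omega$. For all $x\in G$,*

$$|\langle v,xv\rangle|^2\le\exp\big(-\tfrac14|\mathrm{Ad}_x\omega-\omega|^2\big).$$

*Proof.* On $V_\omega$, let $A=|\omega|^2-\omega$, with $\omega$ acting as a Cartan element. Then $A\ge0$, and its kernel is $\mathbb Cv$. Put $X=\mathrm{Ad}_x^{-1}\omega$. In the state $xv$, the mean of $A$ is $\frac12|X-\omega|^2$.

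Write $X=X_0+\sum_{\alpha>0}(z_\alpha E_\alpha+\bar z_\alpha E_{-\alpha})$, where $X_0$ is a Cartan element, $E_{-\alpha}=E_\alpha^\dagger$ and $\langle E_\alpha,E_{-\alpha}\rangle=1$. The variance of $A$ in $xv$ equals that of $X$ in $v$, which is

$$\sum_{\alpha>0}|z_\alpha|^2\langle\omega,\alpha\rangle\le2\sum_{\alpha>0}|z_\alpha|^2\le|X-\omega|^2 .$$

So the variance of $A$ is at most twice its mean, in every state of the orbit.

By (b), this applies to the normalization of $e^{-tA/2}xv$. Let $M(t)$ be the mean of $A$ in that state. Its derivative is minus the variance, so $M'\ge-2M$. Also, $M(t)=-\frac d{dt}\log\langle xv,e^{-tA}xv\rangle$. Hence

$$-\log|\langle v,xv\rangle|^2=\int_0^\infty M(t)\,dt\ge M(0)/2 .\qquad∎$$

**Supplemental Lemma 5.** *There is a universal $p_0>0$ with the following property. Let $K$ be the group of one of $m\le r/2$ blocks in a classical simple algebra, and let $\deg\mu\ge m/2$. Then the vectors of $V_\mu$ fixed by $K$ form a subspace of dimension at most $(1-p_0)d_\mu$.*

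*Proof.* The part of $\mathfrak g$ on which $K$ acts nontrivially has dimension at least $2b(r-b)+b^2-1\ge\frac34br$. Averaging the adjoint character over $K$, we find $u\in K$ with

$$\sigma:=1-\frac{\mathrm{Tr}\,\mathrm{Ad}_u}{\dim\mathfrak g}\ge\frac b{4r}\ge\max\Big\{\frac1{8m},\frac1{2h}\Big\}.$$

Define $Q_j(g)=|(\mathrm{Ad}_u-1)\mathrm{Ad}_g\omega_j|^2$ and $Q=\sum_j\mu_jQ_j$. Schur orthogonality, fact (b) and Supplemental Lemma 4 bound the character of $V_\mu$:

$$\frac{|\chi_\mu(u)|}{d_\mu}\le\mathbb E_g|\langle v_\mu,g^{-1}ug\,v_\mu\rangle|\le\mathbb E_g\,e^{-Q/8}.$$

Since the adjoint representation is irreducible, $\mathbb EQ_j=2\sigma|\omega_j|^2\ge1/(2h)$. Consequently $\mathbb EQ=2\sigma\deg\mu\ge\frac18$.

The map $\mathrm{ad}\,\omega_j$ has norm at most 2, so $|\nabla Q_j|\le8\sqrt{Q_j}$. Equation (S3) then gives

$$\mathrm{Var}[Q_j]\le\frac{128}h\,\mathbb EQ_j\le256\,(\mathbb EQ_j)^2 .$$

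By the triangle inequality, $\mathbb EQ^2\le257(\mathbb EQ)^2$. The Paley–Zygmund inequality shows that $Q\ge\frac1{16}$ with probability at least $1/1028$. Thus

$$|\chi_\mu(u)|/d_\mu\le1-2p_0,\qquad 2p_0=(1-e^{-1/128})/1028 .$$

The projector onto the fixed vectors is at most $\frac12+\frac14(u+u^\dagger)$. Taking its trace finishes the proof. ∎

We now prove Theorem 2. By orthogonality, we may take $O\in\mathcal B_\mu$ with $\deg\mu\ge m$. We may also assume $Cm^2\eta<1$, since the claim is otherwise trivial. Every ideal has level at least 1, so $h_i>Cm^2$. For large $C$, all ideals are then classical, with rank $r_i\ge2m$.

Write $\mu=(\mu^{(i)})_i$ over the ideals. Each nonzero $\mu^{(i)}$ has degree at least $\frac12$, so $\lfloor2\deg\mu^{(i)}\rfloor\ge\deg\mu^{(i)}$. We can therefore choose integers $0\le m_i\le2\deg\mu^{(i)}$ with $\sum_im_i=m$. Take $m_i$ blocks in the $i$-th ideal. Each has level at most $2k_i$ and dual Coxeter number at least $h_i/4m$. Lemma 2 thus applies with $\zeta=8m\eta$.

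The projectors onto the fixed vectors of these $m$ blocks commute. Let $\Pi$ project onto the joint eigenspaces on which at least $s=\lceil p_0m/2\rceil$ blocks have no fixed vector. By Supplemental Lemma 5, the dimension-weighted mean number of such blocks on $V_\mu$ is at least $p_0m$. That number never exceeds $m$. Hence $\Pi$ covers a fraction $\phi\ge p_0/2$ of $V_\mu$.

Apply Lemma 2 on each joint eigenspace and sum. This gives

$$\mathbb E|\ell_{\Pi O}|^2\le2\cdot16^s(16m^2\eta)^{s/4}\|O\|_\rho^2 .$$

Replace $O$ by $xOx^\dagger$ and average over $x\in G$. The right side does not change. The map $\Pi$ is a self-adjoint projector for every invariant form, and by Schur's lemma its conjugates average to $\phi$ times the identity on $\mathcal B_\mu$. The left side therefore averages to $\phi\,\mathbb E|\ell_O|^2$.

For large enough $C$, we conclude that

$$\mathbb E|\ell_O|^2\le(Cm^2\eta)^{s/4}\|O\|_\rho^2\le(Cm^2\eta)^{p_0m/8}\|O\|_\rho^2 .\qquad∎$$

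## VI. Proof of the converse (Theorem 3)

Since $h\ge C$, the algebra is classical. Choose $V_\lambda\subseteq\mathcal H$ of level $k$, and let $\rho$ be its highest-weight state.

**Splitting the weight.** By (d), $\lambda$ is a sum of at least $k/2$ fundamental weights, counted with multiplicity. Sort them by the dyadic interval $[\Lambda,2\Lambda)$ that contains $|\omega_j|^2$. For $\mathfrak{su}(N)$, also sort by the side of $N/2$ on which $j$ lies. There are at most $2\log_2(4r)$ classes.

From the largest class we form $m$ disjoint sums $\lambda_1,\dots,\lambda_m$, each with

$$t=\Big\lfloor\frac k{4m\log_2(4r)}\Big\rfloor\ge\frac{ck}{m\log h}$$

terms. The remainder $\lambda_0=\lambda-\sum_{i\ge1}\lambda_i$ is dominant. For $i\ge1$, Eq. (S1) gives $|\lambda_i|^2\ge t^2\Lambda/2$, and Supplemental Lemma 2 gives $2\langle\lambda_i,\mathsf w\rangle\le4ht\Lambda$. Hence

$$\frac{|\lambda_i|^2}{\Delta_{\lambda_i}}\ge\frac t{t+8h}. \tag{S8}$$

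**The observables.** Let $J:V_\lambda\to\bigotimes_{i=0}^mV_{\lambda_i}$ be the isometry from (b). Take $m$ blocks. Let $\{T_a^{(i)}\}$ be a Hermitian basis of the $i$-th block, orthonormal in the inner product of $\mathfrak g$, and let $\pi_i$ project onto its span. Define

$$O_{\mathbf a}=J^\dagger\big(1\otimes T^{(1)}_{a_1}\otimes\dots\otimes T^{(m)}_{a_m}\big)J$$

on $V_\lambda$, and extend it by zero. Since $(J^\dagger XJ)^2\le J^\dagger X^2J$ for Hermitian $X$,

$$\sum_{\mathbf a}\|O_{\mathbf a}\|_\rho^2\le\prod_{i=1}^m\Delta_{\lambda_i}. \tag{S9}$$

**The signal.** The vector $JUv_\lambda$ is a product state, so $\ell_{O_{\mathbf a}}=\prod_i\langle\mathrm{Ad}_U\lambda_i,T^{(i)}_{a_i}\rangle$. Therefore

$$\sum_{\mathbf a}\ell_{O_{\mathbf a}}^2=\prod_{i=1}^mF_i,\qquad F_i=|\pi_i\mathrm{Ad}_U\lambda_i|^2 .$$

We have $\mathbb EF_i=|\lambda_i|^2(b^2-1)/\dim\mathfrak g\ge|\lambda_i|^2/(16m^2)$. The map $\mathrm{ad}\,\lambda_i$ has norm at most $\sqrt2|\lambda_i|$, so $|\nabla F_i|^2\le8|\lambda_i|^2F_i$. Equation (S3) gives

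$$\mathrm{Var}[F_i]\le\frac{256m^2}h(\mathbb EF_i)^2 .$$

Let $h\ge2048m^3$. By Chebyshev's inequality and a union bound, with probability at least $\frac12$ every $F_i$ is at least half its mean. Comparing with Eqs. (S8) and (S9), some $O_{\mathbf a}$ has

$$\frac{\mathbb E\,\ell_{O_{\mathbf a}}^2}{\|O_{\mathbf a}\|_\rho^2}\ge\frac12\Big(\frac1{32m^2}\cdot\frac t{t+8h}\Big)^m .$$

**The support.** Under the product of the blocks, the $O_{\mathbf a}$ transform as the tensor product of their adjoint representations, which is irreducible. Any $V_\mu$ in the support of $O_{\mathbf a}$ must contain this representation. It thus has an $\mathfrak{su}(r)$ weight whose $r$ coordinates are nonconstant on each block.

No value then occurs more than $r-m$ times among these coordinates. Since $r\ge3m$, some union of level sets has between $m$ and $r-m$ elements. Permuting coordinates therefore produces at least $\binom rm\ge(h/2m)^m$ distinct weights, and $d_\mu$ is at least this large.

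In particular, $O_{\mathbf a}$ has no invariant component, so its second moment is its variance. Rescaling it proves the theorem. ∎

**Proof of Corollary 2.** For (i), Supplemental Lemma 2 shows that modules with $d_\mu>(3h)^{2m}$ have degree at least $m$. For fixed $m$ and large $h$, Theorem 2 bounds their contribution by $h^{-c\delta m/2}\|O\|_\rho^2$. Take $m=\lceil2a/(c\delta)\rceil$.

For (ii), note that $\max\{1,h/k\}\log h=h^{o(1)}$. If $m\to\infty$ slowly enough, the hypotheses of Theorem 3 hold and its lower bound is $h^{-o(1)}$. Meanwhile $(h/2m)^m=h^{\omega(1)}$. ∎

## VII. Analytical evaluation for particular families

### A. Photons

Let $\mathcal H=V_\lambda$, let $\rho$ be its highest-weight state, and let $O\in i\mathfrak g$. Schur orthogonality gives $\mathrm{Var}[\ell_O]/\|O\|_\rho^2=|\lambda|^2/\Delta_\lambda$. For $k$ photons in $N$ modes, $|\lambda|^2=k^2(N-1)/N$ and $2\langle\lambda,\mathsf w\rangle=k(N-1)$. The ratio is $k/(k+N)$.

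### B. Matchgates with shared parameters

Apply $U^{\otimes k}$ to the all-zero state, where $U$ is a $q$-qubit matchgate circuit and $k$ is odd. Let $z_j=\langle0|U^\dagger Z_jU|0\rangle$, and let $x_j=\mathrm{sgn}\,z_j$ for $j\le m<q/2$.

The group $G$ contains products of two Majorana operators that flip the signs of any two $Z_j$. Hence $x$ is uniformly distributed on $\{\pm1\}^m$.

Each $z_j$ is distributed as one coordinate of a random unit vector in $\mathbb R^{2q-1}$, so its density is at most $\sqrt{q/\pi}$. Measure $Z_j$ on all copies and take the majority $\hat x_j$. By Hoeffding's inequality, $\hat x_j\ne x_j$ with probability at most $\mathbb E\,e^{-kz_j^2/2}\le\sqrt{2q/k}$. For any $F:\{\pm1\}^m\to\{\pm1\}$, the observable $O=F(\hat x)$ has norm 1 and satisfies

$$\mathbb E|\ell_O-F(x)|\le2m\sqrt{2q/k}. \tag{S10}$$

Take $F(x)=\prod_jx_j$ and $k\ge128m^2q$. The mean of $\ell_O$ vanishes, and $\ell_O^2\ge1-2|\ell_O-F(x)|$. Thus $\mathrm{Var}[\ell_O]\ge\frac12$.

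Under the group of even sign flips, $O$ transforms by the character associated with $\{1,\dots,m\}$. Permutations of the modes belong to $G$, and they carry this character to $\binom qm$ distinct ones. Every module in the support of $O$ therefore has $d_\mu\ge\binom qm$. If $k\ge q^{1+\delta}$ with $0<\delta\le1$, we may take $m=\lfloor q^{\delta/4}\rfloor$.

## VIII. Classical simulability on both sides of the threshold

### A. Proof of Corollary 3

We combine Theorem 2 with hypercontractivity from curvature, which was applied to compact Lie groups in Ref. [22]. Let $m_1=\lfloor h^{\delta/4}\rfloor$, and let $m_0$ be a constant to be chosen. Decompose

$$\ell_O=\ell^<+\sum_{j=m_0}^{m_1-1}f_j+f_{m_1}.$$

Here $\ell^<$ collects the degrees below $m_0$, each $f_j$ with $j<m_1$ collects the degrees in $[j,j+1)$, and $f_{m_1}$ collects the rest. For large $h$, Theorem 2 gives $\|f_j\|_2^2\le h^{-c_1\delta j}$ for all $j\le m_1$, with $c_1$ universal.

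For $j<m_1$, Supplemental Lemma 2 bounds the Casimir eigenvalues in $f_j$ by $8hj$. Fact (c) then gives $\|f_j\|_p\le p^{8j}\|f_j\|_2$ for $p\ge2$. With $p=h^{c_1\delta/32}$ we obtain

$$\Big\|\sum_{j=m_0}^{m_1-1}f_j\Big\|_p\le2h^{-c_1\delta m_0/4}\le\frac{h^{-a}}{3e},$$

for a suitable $m_0=O(a/\delta)$. By Markov's inequality, this sum exceeds $h^{-a}/3$ in absolute value with probability at most $e^{-p}$. By Chebyshev's inequality, $f_{m_1}$ does so with probability at most $9h^{2a-c_1\delta m_1}$. The two probabilities add up to at most $\exp(-h^{c\delta})$.

It remains to learn $\ell^<$. Let $D=\dim\mathcal F_{m_0}\le(3h)^{4m_0}$, and let $\mathcal K=\sum_{\deg\mu<m_0}d_\mu\chi_\mu$. Given outcomes $y_t\in[-1,1]$ at independent Haar-random points $U_1,\dots,U_M$, set

$$\hat\ell(U)=\frac1M\sum_{t=1}^My_t\,\mathcal K(U_t^{-1}U).$$

By the Peter–Weyl theorem, $\hat\ell$ is an unbiased estimator of $\ell^<$, and $\mathbb E\|\hat\ell-\ell^<\|_2^2\le D/M$. Every $f\in\mathcal F_{m_0}$ satisfies $\|f\|_\infty\le\sqrt D\|f\|_2$. Taking $M=\lceil9D^2h^{2a+1}\rceil$ gives $\|\hat\ell-\ell^<\|_\infty\le h^{-a}/3$ with probability at least $1-1/h$.

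Finally, $\mathcal K$ involves a bounded number of characters. Each is a determinant of bounded size in symmetric functions of the eigenvalues of the defining matrix and its inverse [17,23]. Thus $\hat\ell$ is computable in polynomial time. ∎

### B. Conditional hardness above the threshold

The following construction is in the spirit of the examples in Refs. [6,7]. Assume that some $F:\{\pm1\}^m\to\{\pm1\}$ is computable by polynomial-size quantum circuits, but that no polynomial-size classical circuit computes it on 90% of inputs. A hard-core bit of the discrete logarithm is the usual candidate.

Use this $F$ in Sec. VII B, with $k$ the least odd integer above $q^{1+\delta}$ and $m=\lfloor q^{\delta/4}\rfloor$. The measurement is efficient, and the right side of Eq. (S10) tends to zero. Since $F$ cannot be nearly constant, the variance is $\Omega(1)$.

Suppose that a polynomial-size classical circuit approximated $\ell_O$ to within $\frac12$ on 99% of the landscape. Given $x$, sample a Haar-random $R$, compute the $z_j$ classically, and apply sign flips to make their signs equal to $x$. For uniform $x$, the resulting matrix is Haar distributed. The sign of the approximation then equals $F(x)$ with probability $0.99-o(1)$. Fixing the best choice of randomness contradicts the assumption.

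Hence, under this assumption, the condition $k\le h^{1-\delta}$ in Corollary 3 cannot be replaced by $k\le h^{1+\delta}$ for any $\delta>0$.
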